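\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\spanQ}{{\rm span}_{\Q}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]

\title{Rational Spans and Signal Recovery from Haar Scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Haar scattering network discards signs at each of its $J$ layers. Chen, Cheng and Mallat showed that $2^J$ such networks nevertheless determine almost every signal on a graph with $d$ vertices. We prove this theorem in a few lines, without reconstructing any hidden layer. The proof only uses the fact that a network keeps the sum and the rational span of the signal values in each block of vertices. One more step reduces the number of networks from $2^J$ to two, which is optimal. Both results hold whenever $2^J<d$. At the only remaining depth, $2^J=d$, we show that no family of networks allows recovery.
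\end{abstract}

\section{Introduction}

An invariant representation is useful for classification only if it keeps different signals apart. The Haar scattering transform of Chen, Cheng and Mallat \cite{CCM} adapts wavelet scattering \cite{Mallat} to graphs, by repeatedly replacing two numbers with their sum and their distance. A single transform is not injective. The main theorem of \cite{CCM}, its Theorem 2.2, states that almost every signal can be recovered from $2^J$ well chosen transforms of depth $J$.

To our knowledge, the only published proof is the one of \cite{CCM}, which is repeated in \cite{CCM2}. It has three parts. A lemma inverts one layer from two interlaced pairings, by a case analysis along a chain of vertices. A backward recursion applies this lemma throughout a binary tree of networks. Finally, the hidden layers, which are piecewise linear functions of the signal, must satisfy the hypothesis of the lemma almost everywhere.

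Section \ref{sec:scat} replaces these three parts by one observation: a scattering does not change the vector space spanned over $\Q$ by the signal values in a block. Section \ref{sec:rec} derives the theorem from it. The reconstruction error at a vertex is a rational combination of samples on its left, and also of samples on its right, so it is zero for a generic signal. Excluding rational relations is a known device in distance geometry. It is used to recover point configurations from unlabeled lengths in \cite{GGTZ}, and from absolute differences on a line in \cite{CGT}. We have not seen it applied to scattering networks.

The same observation shows that two transforms are enough when $2^J$ is smaller than the number $d$ of vertices. A number growing linearly with $J$ was conjectured in \cite{CCM2}. The condition $2^J<d$ is not written in the theorem of \cite{CCM}, but its proof needs it, and we show that the statement is false without it. All proofs are self-contained.

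\section{Haar Scattering over the Rationals}
\label{sec:scat}

\subsection{Networks and Multiresolution Approximations}

We follow the notation of \cite{CCM}. A signal $x\in\R^d$ is a function on a set $V$ of $d$ vertices, where $d\geq 2$ is a power of $2$. We identify $V$ with $\Z/d\Z$. The layer $S_jx(n,q)$ has $2^{-j}d$ rows $n$ and $2^j$ columns $q$, both numbered from $0$, and $S_0x(n,0)=x(n)$. Given a partition of the rows of $S_jx$ into pairs $(a_n,b_n)$, the next layer is
\begin{align}
S_{j+1}x(n,2q)&=S_jx(a_n,q)+S_jx(b_n,q),\label{eq:plus}\\
S_{j+1}x(n,2q+1)&=|S_jx(a_n,q)-S_jx(b_n,q)|.\label{eq:minus}
\end{align}
The pairings define the vertex sets $V_{0,n}=\{n\}$ and $V_{j+1,n}=V_{j,a_n}\cup V_{j,b_n}$, whose collection is called a multiresolution approximation. The network stops at a depth $J\leq\log_2d$. The scattering coefficients are the entries of $S_Jx$, and we call the sets $V_{J,n}$ \emph{blocks}.

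We say that $x$ can be reconstructed from a family of multiresolution approximations if no other $y\in\R^d$ has the same scattering coefficients on all of them. Nothing is assumed about $y$. The signal is then found by a finite search: try all signs for the $Jd/2$ differences in one network, solve the resulting linear systems, and keep the candidate which reproduces all the data.

\subsection{Conservation of Sums and Spans}

Let $\spanQ$ denote the set of rational linear combinations of a family of real numbers. Since $|\alpha-\beta|=\pm(\alpha-\beta)$, all real $\alpha$ and $\beta$ satisfy
\begin{equation}
\label{eq:pair}
\spanQ\{\alpha+\beta,\,|\alpha-\beta|\}=\spanQ\{\alpha,\beta\}.
\end{equation}
Each row thus spans the same space as the two rows from which it is computed, and by (\ref{eq:plus}) its first entry is the sum of their first entries. For every signal $x$ and every block $B=V_{J,n}$, this gives
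\begin{equation}
\label{eq:cons}
S_Jx(n,0)=\sum_{v\in B}x(v)
\quad\mbox{and}\quad
\spanQ\{S_Jx(n,q)\}_q=\spanQ\{x(v)\}_{v\in B}.
\end{equation}
Two signals with the same coefficients therefore have \emph{the same sum and the same rational span on each block}. The second identity can also be seen as a weak form of a proposition of \cite{CCM2}, which writes each output row as a signal dependent Hadamard transform of $x$ on $B$.

\section{Reconstruction}
\label{sec:rec}

\subsection{Translated Multiresolutions}

For $0\leq s<2^J$, the multiresolution approximation of shift $s$ consists of the translated dyadic intervals
\[
V^s_{j,n}=[\,s+2^jn,\ s+2^j(n+1)\,)\subset\Z/d\Z,\qquad 1\leq j\leq J.
\]
It pairs $(s+2n,s+2n+1)$ in the first layer and $(2n,2n+1)$ afterwards. Every interval of $2^J$ consecutive vertices is a block for one of these shifts.

These translations are those of cycle spinning \cite{CD}, and they are an instance of the interlaced families of \cite{CCM}. If the vertices are numbered along a Hamiltonian cycle of the graph, as is possible on a square image grid of even side, then all the sets $V^s_{j,n}$ are connected. The following statement is Theorem 2.2 of \cite{CCM}, with an explicit family.

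\begin{theorem}
\label{thm:main}
If $2^J<d$, then almost every $x\in\R^d$ can be reconstructed from the $2^J$ multiresolution approximations of shifts $0\leq s<2^J$.
\end{theorem}

Appendix \ref{app:main} gives the proof. It identifies each value $x(v)$ separately, by applying (\ref{eq:cons}) to three blocks. It reads the sum on the block which begins at $v$, and the spans on the block which ends at $v$ and on the block which begins at $v+1$.

The proof takes $x$ with rationally independent values, but the ambiguous signals then automatically lie in finitely many hyperplanes, as in \cite{CCM}. Indeed, fix the signs of all differences computed from $x$ and from $y$, and the signs of the coordinates of $y-x\neq0$. The pairs $(x,y)$ with these signs and with equal coefficients form a convex set. The ambiguous $x$ thus form a finite union of convex sets, and a convex set of measure zero lies in a hyperplane.

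\subsection{Recovery from Two Transforms}

The three blocks which identify $x(0)$ all belong to the shifts $0$ and $1$. The next theorem, which is not needed for Theorem \ref{thm:main}, shows that the other shifts can be dropped.

\begin{theorem}
\label{thm:two}
If $2\leq 2^J<d$, then almost every $x\in\R^d$ can be reconstructed from the two multiresolution approximations of shifts $0$ and $1$.
\end{theorem}

The proof, in Appendix \ref{app:two}, passes from $x(v)$ to $x(v+1)$. Walking along two alternating pairings is the idea of the interlacing lemma of \cite{CCM}. Rational spans allow us to do so directly from the output layer.

The number two is optimal, since one transform cannot detect an exchange of two values which are paired in its first layer. The conjecture of \cite[Section 2.2]{CCM2} allows a larger class of pairings, which contains those used here. Theorem \ref{thm:two} thus confirms it for $2^J<d$, with a bound independent of $J$.

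\subsection{Ambiguity at the Maximum Depth}

When $2^J=d$, each column of $S_{J-1}x$ has only two entries. The interlacing lemma of \cite{CCM} requires three distinct values, so it does not apply. The following proposition shows that recovery is in fact impossible, and hence that Theorem \ref{thm:main} covers every depth at which the statement of \cite{CCM} is true. It is proved in Appendix \ref{app:max}.

\begin{proposition}
\label{prop:max}
Suppose that $2^J=d$. Let $\mu$ be the mean of $x$, and let $y(v)=2\mu-x(v)$. Then $S_Jy=S_Jx$ on every multiresolution approximation. In particular, no nonconstant signal can be reconstructed.
\end{proposition}

\section{Conclusion}

The absolute values of a Haar scattering have no effect on rational spans. This reduces the recovery theorem to one linear identity between three intervals, whatever the depth, and shows that two networks are enough as soon as they have more than one block. The argument concerns exact recovery, as does the theorem. It gives no stability bound, and the layerwise inversion of \cite{CCM} is much faster than a search over signs when all $2^J$ transforms are available. We leave open the design of a fast and robust inversion from two transforms.

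\begin{thebibliography}{9}

\bibitem{CCM}
X.~Chen, X.~Cheng and S.~Mallat.
Unsupervised deep Haar scattering on graphs.
\emph{Advances in Neural Information Processing Systems 27}, 1709--1717, 2014. arXiv:1406.2390.

\bibitem{CCM2}
X.~Cheng, X.~Chen and S.~Mallat.
Deep Haar scattering networks.
\emph{Information and Inference}, 2016. doi:10.1093/imaiai/iaw007. Section numbers refer to arXiv:1509.09187.

\bibitem{CD}
R.~R.~Coifman and D.~L.~Donoho.
Translation-invariant de-noising.
In \emph{Wavelets and Statistics}, Lecture Notes in Statistics 103, 125--150. Springer, 1995.

\bibitem{CGT}
R.~Connelly, S.~J.~Gortler and L.~Theran.
Reconstruction in one dimension from unlabeled Euclidean lengths.
arXiv:2007.06550, 2020.

\bibitem{GGTZ}
I.~Gkioulekas, S.~J.~Gortler, L.~Theran and T.~Zickler.
Determining generic point configurations from unlabeled path or loop lengths.
arXiv:1709.03936, 2017.

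\bibitem{Mallat}
S.~Mallat.
Group invariant scattering.
\emph{Communications on Pure and Applied Mathematics}, 65(10):1331--1398, 2012.

\end{thebibliography}

\section*{Appendix}
\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\begin{proof}
Suppose that the $d$ values of $x$ are linearly independent over $\Q$. This excludes countably many hyperplanes, hence a set of measure zero. Let $y\in\R^d$ have the same coefficients as $x$, and put $L=2^J$. By (\ref{eq:cons}), $x$ and $y$ have the same sum and the same rational span on every interval of $L$ vertices.

Fix $v\in V$. The equality of the sums on $[v,v+L)$ reads
\[
x(v)-y(v)=\sum_{0<k<L}\big(y(v+k)-x(v+k)\big).
\]
By the equality of the spans, the left side is a rational combination of the values of $x$ on $(v-L,v]$, and the right side is a rational combination of the values of $x$ on $(v,v+L]$. These two intervals are disjoint because $2L\leq d$. By independence both sides are zero, so $y(v)=x(v)$.
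\end{proof}

\section{Proof of Theorem \ref{thm:two}}
\label{app:two}

\begin{proof}
Let $x$ have rationally independent values, let $y\in\R^d$ have the same coefficients for the shifts $0$ and $1$, and put $z=y-x$ and $L=2^J$. For $v=0$, Appendix \ref{app:main} only uses the block $[0,L)$ of shift $0$ and the blocks $(-L,0]$ and $(0,L]$ of shift $1$. Hence $z(0)=0$, and it remains to show that $z(v)=0$ implies $z(v+1)=0$.

One of the two networks has $(v,v+1)$ among its first layer pairs $(a_n,b_n)$. In this network, the two columns of $S_1x$ span
\[
E_+=\spanQ\{x(a_n)+x(b_n)\}_n
\quad\mbox{and}\quad
E_-=\spanQ\{x(a_n)-x(b_n)\}_n.
\]
An element of $E_+$ has equal coefficients on $x(a_n)$ and $x(b_n)$, and an element of $E_-$ has opposite ones, so $E_+\cap E_-=\{0\}$ by independence.

By (\ref{eq:pair}), the column $q$ of $S_jx$ has the same span as the columns $2q$ and $2q+1$ of $S_{j+1}x$ together. Thus $E_+$ is spanned by the columns $q<L/2$ of $S_Jx$, and $E_-$ by the columns $q\geq L/2$. Since $S_Jy=S_Jx$, the signal $y$ defines the same two spaces, and hence
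\[
z(v+1)+z(v)\in E_+
\quad\mbox{and}\quad
z(v+1)-z(v)\in E_-.
\]
If $z(v)=0$ then $z(v+1)\in E_+\cap E_-=\{0\}$.
\end{proof}

\section{Proof of Proposition \ref{prop:max}}
\label{app:max}

\begin{proof}
For any pairings and any $0\leq j\leq J$, we claim that
\[
S_jy(n,0)=2^{j+1}\mu-S_jx(n,0)
\quad\mbox{and}\quad
S_jy(n,q)=S_jx(n,q)\ \mbox{ for }1\leq q<2^j.
\]
For $j=0$ this is the definition of $y$. It passes from $j$ to $j+1$ because, in the column $q=0$, the sum (\ref{eq:plus}) doubles the constant, while the absolute difference (\ref{eq:minus}) removes both the constant and the minus sign. The other columns are equal and so have equal outputs. At $j=J$ there is a single row, and $S_Jx(0,0)=2^J\mu$. Hence $S_Jy=S_Jx$, whereas $y\neq x$ unless $x$ is constant.
\end{proof}

\end{document}
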